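# Sampling Noise Makes AUUC Maximization Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betlei, Diemert and Amini learn treatment rankings from an empirical Area Under the Uplift Curve (AUUC), written as a weighted sum of two AUCs. With one categorical feature, a single AUC is maximized by sorting the categories, and so is the population AUUC. We ask whether the same holds for their empirical objective, and prove that it does not. Unless NP = RP, no polynomial-time algorithm comes within $N^{-\beta}$ of the maximum, for any fixed $\beta>0$, even when its input is $N$ independent records from a fair-coin randomized trial. In the worst case, we determine exactly which sets of treatment proportions make the problem NP-hard. We also show that an imbalance of one individual per category is enough. Conversely, a fraction $1-\varepsilon$ of the best gain over random targeting can be reached in time $2^{O(1/\varepsilon)}\mathrm{poly}(N)$.

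## 1 Introduction

A campaign or a clinical program with a limited budget must decide which segments of a population to treat first. The segments may be postal codes, patient strata or the leaves of a tree. The AUUC-max method of Betlei, Diemert and Amini [1] bases this decision on a generalization bound. The empirical part of that bound combines two bipartite ranking risks, one on the treated group and one on the control group with reverted labels. The decomposition goes back to Kuusisto et al. [2].

**Is there a sorting rule?** For one AUC, it is optimal to order the segments by their rate of positives [3]. For the population AUUC, it is optimal to order them by true uplift [4]. One would therefore expect the empirical objective to be maximized by ordering them by observed uplift.

**Illustrative example.** Consider sixteen individuals, eight in each arm.

| Segment | Treated responders | Control responders |
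|---|---|---|
| 1 | 2 of 2 | 3 of 3 |
| 2 | 2 of 4 | 1 of 2 |
| 3 | 0 of 2 | 0 of 3 |

Every observed uplift is zero. Yet the objective strictly prefers 1 before 2, 2 before 3, and 3 before 1. The cycle arises because the two arms are spread differently over the segments.

**Does randomization help?** In a randomized trial this imbalance is pure noise, and whoever chooses the population cannot control it. Worst-case hardness would therefore say little about the setting of [1]. We show that the noise itself can be made to enforce the constraints of an NP-hard problem.

**Our contributions.**

- (a) Theorem 1 proves hardness on independent samples from a fair-coin trial, even for approximate maximization (Section 3.2).
- (b) Theorem 2 classifies the worst case by the treatment proportions allowed, and covers almost perfectly balanced data. It follows that linear ordering is hard at rank four, the smallest possible rank (Section 3.2).
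- (c) Theorem 3 gives an approximation scheme for the gain over random targeting, valid at every fixed rank (Section 3.3).

## 2 Background

**Notations.** A dataset lists $N$ records. Each has a segment $i\in[k]$, an arm $g\in\{T,C\}$ and an outcome $y\in\{0,1\}$. Arm $g$ has $N^g>0$ records and empirical response rate $\bar y^g$. The vectors $n^g,r^g\in\mathbb Z^k$ count its records and its responders in each segment. A *fair-coin trial* is a distribution on records in which the arm is uniform and independent of the segment.

For $x,y\in\mathbb R^k$, let $(x\wedge y)_{ij}=x_iy_j-x_jy_i$. We write $i\prec j$ when $i$ is ranked before $j$. For a skew-symmetric matrix $W$, the *linear ordering problem* is to maximize
$$F_W(\prec)=\sum_{i\prec j}W_{ij}.$$

**Definition 1 (Empirical objective of [1]).** Let $\lambda^g=\bar y^g(1-\bar y^g)$ and $\gamma=\bar y^T-(\bar y^T)^2/2-(\bar y^C)^2/2$. For a score $f$, put
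$$\widehat U(f)=\gamma-\lambda^T\hat R(f,S^T)-\lambda^C\hat R(f,\tilde S^C).$$
Here $S^T$ is the treated sample and $\tilde S^C$ is the control sample with reverted labels. The risk $\hat R$ is the fraction of positive–negative pairs that are misranked, with ties counting one half.

A score that ties two segments has the average value of its tie-breakings, so we consider only strict orders of the segments. Counting ties as full errors, as in [1], shifts all strict orders by the same constant. With one-hot features, every order is induced by a linear score of arbitrarily small norm. Our lower bounds therefore apply to the model class of [1].

**Joint and separate curves.** On a finite sample, $\widehat U$ is the area under the *separate relative* uplift curve, in the terminology of [5]. It differs from the *joint* estimator of Definition 1 in [1], which is maximized by sorting on $(r^T_i/N^T-r^C_i/N^C)/(n_i^T+n_i^C)$. We study $\widehat U$ because it is the empirical term in the generalization bound of [1].

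## 3 On the Complexity of AUUC Maximization

We first express the objective as a linear ordering problem. We then state the hardness results and the algorithm, and compare them with earlier work. Complete proofs are in the Appendix.

### 3.1 Connection between AUUC and Linear Ordering

**Proposition 1.** *Put $\bar n^g=n^g/N^g$ and $\bar r^g=r^g/N^g$. Then*
$$\widehat U(\prec)=\frac{\bar y^T-\bar y^C}{2}+\frac12F_W(\prec),\qquad W=\bar r^T\wedge\bar n^T-\bar r^C\wedge\bar n^C. \tag{1}$$
*In particular, $W$ has rank at most four. Sorting the nonempty segments by decreasing $(\bar r_i^T-\bar r_i^C)/(\bar n^T_i+\bar n_i^C)$ comes within $\frac12(\bar y^T+\bar y^C)\|\bar n^T-\bar n^C\|_1$ of $\max\widehat U$.*

*Sketch of proof.* Count pairs, then split $W$ into an uplift term and an imbalance term.

A uniformly random order has expected value $(\bar y^T-\bar y^C)/2$, so we call $F_W/2$ the *gain*. In the example, $64(W_{12},W_{23},W_{31})=(1,1,5)$.

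### 3.2 Hardness Results

**Theorem 1 (Randomized trials).** *Fix $\beta>0$ and $\beta'>0$. Suppose that a randomized polynomial-time algorithm has the following property for every fair-coin trial and every $N$ above some constant. Given $N$ independent records, it returns an order satisfying*
$$\widehat U(\prec)\ge\max\widehat U-N^{-\beta}$$
*with probability at least $N^{-\beta'}$, taken over the sample and its own coins. Then NP = RP.*

*This holds even if the property is required only for trials whose response probabilities all lie in $[1/8,7/8]$.*

*Sketch of proof.* The trial has some large segments and many identical small segments with no treatment effect. The large segments come in nearly tied pairs, whose internal orders encode a set of vertices of a graph. Their cumulative sums trace a path in three dimensions.

The noise in a small segment defines a linear functional. The best position for that segment is the point of the path where the functional is largest. We shape the path so that *every* functional contributes an affine function of the encoded set, minus a nonnegative penalty for containing an edge. Each edge is penalized with inverse-polynomial probability. The affine terms concentrate, so they can be cancelled in advance by adjusting the true uplifts. What remains is maximum independent set.

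The *treated share* of a nonempty segment is $n_i^T/(n_i^T+n_i^C)$.

**Theorem 2 (Worst case).** *Let datasets be listed record by record.*

*(i) Fix a nonempty set $\mathcal E\subseteq[0,1]\cap\mathbb Q$, and consider datasets whose treated shares all lie in $\mathcal E$. If $|\mathcal E|=1$ or $\mathcal E=\{0,1\}$, then $\widehat U$ is maximized by sorting. For every other $\mathcal E$, maximizing it is NP-hard.*

*(ii) Maximizing $\widehat U$ is NP-hard even when $N^T=N^C$ and $|n_i^T-n_i^C|\le1$ for every $i$.*

*Sketch of proof.* Use the same path, with one chosen small segment per edge. All the vectors involved then lie in two hyperplanes. A linear change of coordinates turns these into two treated shares, or into imbalances zero and one.

**Corollary 1.** *The following problems are strongly NP-hard:*

- *linear ordering for skew-symmetric matrices of rank at most four;*
- *choosing one job order on a single machine to minimize expected total weighted completion time, with two equally likely scenarios for the processing times and weights.*

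### 3.3 Approximation Algorithm

**Theorem 3.** *Fix $\rho$. Given a rational skew-symmetric matrix $W$ of rank $\rho$ and $\varepsilon\in(0,1)$, Algorithm 1 finds an order with $F_W(\prec)\ge(1-\varepsilon)\max F_W$. It is deterministic and runs in time $2^{O(1/\varepsilon)}$ times a polynomial in the input size.*

> **Algorithm 1**
>
> 1. Write $W_{ij}=\omega(v_i,v_j)$, with $\omega$ alternating and the $v_i$ spanning $\mathbb Q^\rho$.
> 2. As a basis, take $\rho$ vertices of the zonotope $\sum_i[-v_i,v_i]$ with largest absolute determinant. Set $K=\lceil16\rho^2/\varepsilon\rceil$.
> 3. Enumerate the paths $0=\hat z_0,\dots,\hat z_K$ in $K^{-1}\mathbb Z^\rho$ whose steps have sup norm at most $(\rho+1)/K$.
> 4. For each path, use the linear program (5) to seek a fractional assignment of the indices to $K$ ordered levels that follows it.
> 5. Round each assignment found to an order, and return the best.

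*Sketch of proof.* In the chosen basis, the optimal path has bounded length and $\omega$ is bounded by a multiple of the optimum. Hence geometric error $O(1/K)$ becomes relative error $O(1/K)$. Rounding loses nothing.

For AUUC, polynomial time thus achieves relative error $O(1/\log N)$ in the gain. By Theorem 1, it cannot achieve error $N^{-\beta}$ unless NP = RP.

### 3.4 Related Works

**Sums of AUCs.** Lukasik et al. [7] show that a weighted sum of AUCs on a common covariate distribution is maximized by sorting. The two arms of a trial share their distribution in the population, but not in the sample. Renaudin and Martin [8] give examples where nonuniform treatment assignment makes the true uplift suboptimal for AUUC. Linear AUC maximization is NP-hard [9], but there the difficulty comes from the restricted model class and disappears for one-hot features.

**Linear ordering and scheduling.** Rank two is solvable by angular sorting; see Liu, Chen and Yan [10]. Leipold and Vallentin [11] prove hardness for sums $\sum_{i\prec j}\omega(v_i,v_j)$ in a dimension that grows with the input. Corollary 1 needs only dimension four, which is best possible because skew-symmetric matrices have even rank. Yang and Yu [12] prove hardness of two-scenario scheduling for the maximum of the two costs, whereas Corollary 1 concerns their average.

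**Gain over a random order.** For general matrices, the gain has an $O(\log k)$-approximation [13], and no constant-factor approximation under the Unique Games Conjecture [14]. Theorem 3 gives factor $1-\varepsilon$ at fixed rank.

**Borrowed techniques.** Das and Goodrich [16] obtain hardness results by encoding planar graphs in three-dimensional polytopes. Our construction must also make the polytope out of prefix sums and tolerate arbitrary functionals. In Algorithm 1, the pattern of guessing, solving a linear program and rounding follows the additive schemes of [15]. The comparison with the cut norm appears in [13], and the basis is the classical Auerbach basis.

## 4 Conclusion and future works

The two-AUC objective contains an imbalance term that vanishes in the population. On samples, this term turns a sorting problem into an intractable one, even when treatment is assigned by fair coins.

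These results concern the empirical 0/1 objective. They do not say that convex surrogates are hard to minimize, or that a good population ranking is hard to learn. The trials of Theorem 1 have very many segments, as Proposition 1 shows they must. In practice, the results are a reason to prefer the joint estimator as a training target, since the constants in Algorithm 1 are too large for direct use. The optimal dependence on $\varepsilon$ in Theorem 3 remains open.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Suppose $i\prec j$. Among treated positive–negative pairs split between these two segments, the correctly ranked outnumber the misranked by
$$r_i^T(n_j^T-r_j^T)-r_j^T(n_i^T-r_i^T)=(r^T\wedge n^T)_{ij}.$$
Hence $\lambda^T(\frac12-\hat R(f,S^T))=\frac12F_{\bar r^T\wedge\bar n^T}$. Reverting labels changes the sign in the control arm. Since $\gamma-(\lambda^T+\lambda^C)/2=(\bar y^T-\bar y^C)/2$, this proves (1).

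Next,
$$W=\tfrac12(\bar r^T-\bar r^C)\wedge(\bar n^T+\bar n^C)+\tfrac12(\bar r^T+\bar r^C)\wedge(\bar n^T-\bar n^C).$$
The stated sorting makes every entry of the first matrix with $i\prec j$ nonnegative, so it is optimal for that matrix. This is Smith's rule [6]. For the second matrix, apply $|F_{x\wedge y}|\le\|x\|_1\|y\|_1$ to the sorted order and to an optimal order. ∎

### A.2 The source problem

Two pairs of points on a line *cross* if they can be written $ij$ and $i'j'$ with $i<i'<j<j'$. Call a graph $G=(V,E)$ *admissible* if it is triangle-free and is given with a vertex order and a partition $E=E^+\sqcup E^-$ into two forests, neither containing a crossing.

**Lemma 1.** *Maximum independent set is NP-hard on admissible graphs.*

*Proof.* The problem is NP-hard on planar graphs of maximum degree three [17]. For any planar graph of maximum degree at most four, one can compute in polynomial time a vertex order and a partition of the edges into two crossing-free sets [18]. Draw these sets as arcs above and below a line.

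At each vertex $u$, detach the upper arcs and end them at new vertices immediately to the left of $u$, preserving their planar order. Join these new vertices to $u$ by lower arcs. Do the same for the original lower arcs, using new vertices immediately to the right of $u$, joined to $u$ by upper arcs.

Each side is now a crossing-free union of disjoint stars. Every edge has been subdivided twice, so there are no triangles, and the independence number has increased by exactly the original number of edges [19]. ∎

From now on $G$ is admissible, $E\neq\emptyset$, and $V=\{2,4,\dots,L-1\}$ with $L$ odd.

### A.3 The backbone

For an order $\pi$ of a list of vectors, let $\mathcal Z(\pi)$ be the set of its prefix sums, including zero and the total.

We construct *backbone* vectors in coordinates $(s,a,d)$,
$$b_t^\pm=s_t^\pm\,(1,-t,\pm1),\qquad t=1,\dots,H.$$
Each vertex of $G$ owns one *free* pair $\{b_t^+,b_t^-\}$. The other pairs are *fixed* and have a prescribed internal order. For $x\in\{0,1\}^V$, the order $\pi_x$ lists the pairs by increasing $t$ and obeys the prescriptions. It puts $b_t^+$ first in the pair of $u$ exactly when $x_u=1$.

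**Lemma 2.** *In polynomial time one can construct such a backbone, with positive integers $s_t^\pm$, together with an integer $A>0$ and integers $\alpha_e,\delta_e$ for $e\in E$. These numbers and $H$ are bounded by a polynomial in $L$, and the following hold.*

*(i) For every linear functional $\ell$ on $\mathbb R^3$, there are numbers $J_e(\ell)\ge0$ such that*
$$\max_{z\in\mathcal Z(\pi_x)}\ell(z)=(\text{an affine function of }x)-\sum_{uv\in E}J_{uv}(\ell)\,x_ux_v .$$

*(ii) The functional $\ell_e(s,a,d)=Aa+\alpha_es+\delta_ed$ satisfies $J_e(\ell_e)\ge1$.*

*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $L$ and independent of a parameter $R$. We take $R$ to be a sufficiently large fixed power of $L$.

*Step 1: chords.* Let $\Pi$ be the convex polygon with corners $(i,i^2)$, $i\in[L]$. For each sign, extend $E^\pm$ to a maximal crossing-free family $\mathcal P^\pm$ of chords, adding only chords with an odd endpoint. This family contains the sides of $\Pi$ and cuts $\Pi$ into convex faces.

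We claim that if $u,v\in V$ are distinct and $uv\notin E^\pm$, then some chord of $\mathcal P^\pm$ crosses $uv$. Otherwise $u$ and $v$ are corners of a common face. That face has an odd corner because $E^\pm$ is a forest. By maximality the face is a triangle. Thus $uv\in\mathcal P^\pm$, and so $uv\in E^\pm$, a contradiction.

*Step 2: a polytope.* Put $q_{ij}(X,Y)=Y-(i+j)X+ij$, so that $q_{ij}(\theta,\theta^2)=(\theta-i)(\theta-j)$. Define
$$\Phi^\pm=\sum_{ij\in\mathcal P^\pm}|q_{ij}|-L^2Y,\qquad \Gamma^\pm(\theta)=\Big(\theta,\ \theta^2,\ \pm\big(R^6-\Phi^\pm(\theta,\theta^2)\big)\Big).$$
Let $P$ be the convex hull of the $2L$ points $\Gamma^\pm(i)$. The function $\Phi^\pm$ is affine on each face of $\mathcal P^\pm$. Therefore $P$ contains every point $(X,Y,Z)$ with
$$(X,Y)\in\Pi,\qquad -R^6+\Phi^-(X,Y)\le Z\le R^6-\Phi^+(X,Y). \tag{2}$$

Take distinct $u,v\in V$ and signs $\sigma,\sigma'$. Call $(u,\sigma)$ and $(v,\sigma')$ *linked* if $\sigma=\sigma'$ and $uv\in E^\sigma$. We claim that if they are not linked, then $P$ contains a ball of radius $\varrho=1/\mathrm{poly}(L)$, independent of $R$, around the midpoint of $\Gamma^\sigma(u)$ and $\Gamma^{\sigma'}(v)$.

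The midpoint projects to an interior integer point of $\Pi$, which is at inverse-polynomial distance from the boundary. If $\sigma\ne\sigma'$, its height is $O(1)$, far from both bounds in (2). If $\sigma=\sigma'$, Step 1 gives a chord whose $q_{ij}$ takes nonzero integer values of opposite signs at $u$ and $v$. The convex function $\Phi^\sigma$ is then at least $1$ smaller at the projected midpoint than its average at the two endpoints. In either case both inequalities in (2) have slack at least $1$. Since $\Phi^\pm$ is $O(1)$-Lipschitz, the claim follows.

*Step 3: the path.* Set $H=LR^2$ and $\theta_t=t/R^2$. Pair $t$ is free if $\theta_t\in V$, and it belongs to that vertex. In a fixed pair, $b_t^+$ comes first if $t$ is even, and $b_t^-$ comes first if $t$ is odd. Starting from $D_0=0$, define the integers
$$h_t^\pm=R^{10}-R^4\Phi^\pm(\theta_t,\theta_t^2)+R^3\,\mathbf 1[t\text{ free}],$$
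$$s_t^\pm=h_t^\pm\mp D_{t-1},\qquad D_t=D_{t-1}+s_t^+-s_t^- .$$
Then $D_t=h_t^+-h_t^--D_{t-1}$, so $D_t=O(R^6)$. Hence $s_t^\pm=R^{10}+O(R^6)>0$.

Let the *tip* $z_t^\pm$ be the sum of the first $t-1$ pairs and $b_t^\pm$. Its coordinates are
$$s=(2t-1)R^{10}+O(R^8),\qquad a=-t^2R^{10}+O(R^{10}),\qquad d=\pm h_t^\pm.$$
Pass to the affine coordinates $X=(sR^{-10}+1)/(2R^2)$, $Y=-aR^{-14}$, $Z=dR^{-4}$. In these coordinates,
$$z_t^\pm=\Gamma^\pm(\theta_t)\pm\big(0,0,R^{-1}\mathbf 1[t\text{ free}]\big)+O(R^{-4}). \tag{3}$$
The prefix sums that consist of whole pairs have $X,Y=O(1)$ and $Z=O(R^2)$.

Let $\mathcal Z_0$ consist of these whole-pair sums and the prescribed tips of the fixed pairs. Then $\mathcal Z(\pi_x)$ is $\mathcal Z_0$ together with one tip of each free pair. Every $\Gamma^\pm(i)$ is within $O(R^{-2})$ of $\mathcal Z_0$, by (3) with $t=iR^2-1$ or $t=iR^2-2$.

*Step 4: proof of (i).* We may assume that $\ell$ has unit gradient in the new coordinates. Define the *excess* of a free tip $z$ as $(\ell(z)-\max_{\mathcal Z_0}\ell)_+$. By Steps 2 and 3, the average of $\ell$ over two unlinked tips of distinct vertices is at most
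$$\max_P\ell-\varrho+O(R^{-1})\le\max_{\mathcal Z_0}\ell-\varrho+O(R^{-1})<\max_{\mathcal Z_0}\ell .$$
So any two tips of distinct vertices that both have positive excess are linked.

If at most one vertex has a tip with positive excess, the maximum depends on at most one bit and is affine. Otherwise, since $G$ is triangle-free, exactly two tips have positive excess. They have the same sign and belong to an edge $uv$. Call their excesses $e_u$ and $e_v$. For the sign $+$, the maximum equals
$$\max_{\mathcal Z_0}\ell+e_ux_u+e_vx_v-\min(e_u,e_v)\,x_ux_v .$$
For the sign $-$, replace $x$ by $1-x$, which leaves the coefficient of $x_ux_v$ unchanged. This proves (i), with $J_{uv}(\ell)=\min(e_u,e_v)$.

*Step 5: proof of (ii).* Let $uv\in E^\pm$. No chord of $\mathcal P^\pm$ crosses $uv$. We can therefore choose signs $\sigma_{ij}$ with $\sigma_{ij}q_{ij}\ge0$ at both $(u,u^2)$ and $(v,v^2)$. Consider the affine function
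$$\pm Z+\sum_{ij\in\mathcal P^\pm}\sigma_{ij}q_{ij}-L^2Y .$$
It is at most $R^6$ along $\Gamma^\pm$, with equality at $u$ and $v$. It is $O(R^2)$ on whole-pair sums and negative on tips of the opposite sign. By (3), the tips of $u$ and $v$ with sign $\pm$ have excess at least $1/(2R)$.

In the original coordinates, the coefficient of $a$ lies in $(0,2L^2R^{-14}]$. Drop the constant term and rescale this coefficient to $A=1+2\|b\|$, where $\|b\|=\sum_{t,\pm}\|b_t^\pm\|_1$. Both excesses are now at least $A$. Rounding the other two coefficients to integers changes the value at any prefix sum by at most $\|b\|$. Both excesses remain at least $1$. ∎

### A.4 Adding small segments

On $\mathbb R^4$, with coordinates $(s,a,d,c)$, define
$$\omega(v,v')=as'-a's+cd'-c'd .$$
Note that $|\omega(v,v')|\le\|v\|_1\|v'\|_1$. The *value* of an ordered list of vectors is $\sum_{i\prec j}\omega(v_i,v_j)$. Embed the backbone in the hyperplane $c=0$. On that hyperplane,
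$$\omega\big(\cdot\,,(A,-\alpha_e,d,-\delta_e)\big)=\ell_e\quad\text{for every }d. \tag{4}$$

Let $w$ be a random vector with an explicitly given finite rational law. Let $B$ be a positive integer such that
$$\mathbb E\|w\|_1\le B,\qquad \mathbb E\,J_e(\omega(\cdot,w))\ge1/B\quad\text{for all }e\in E.$$
For an arbitrary order $\pi$ of the backbone, put
$$\Psi(\pi)=2\,\mathbb E\max_{z\in\mathcal Z(\pi)}\omega(z,w).$$

**Lemma 3.** *There is $\mu_0=1/\mathrm{poly}(L,B)$ such that the following holds whenever $\mu\le\mu_0$ is the reciprocal of a positive integer. One can compute in polynomial time numbers $\eta_t\in\mu^2\mathbb Z\cap[-1,1]$ with the property below, where $\tilde b_t^+=b_t^++(0,\eta_t,0,0)$ and $\tilde b_t^-=b_t^-$.*

*Suppose that a list consists of vectors $\hat b_t^\pm$ and further vectors $v_j$ such that:*

1. *$\|\hat b_t^\pm-\tilde b_t^\pm\|_1\le\mu^2$ for all $t$ and both signs;*
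2. *$\sum_j\|v_j\|_1\le2\mu B$;*
3. *$\big|2\sum_j\max_{z\in\mathcal Z(\pi)}\omega(z,v_j)-\mu\Psi(\pi)\big|\le\mu^2$ for every order $\pi$ of the unperturbed backbone.*

*Then every order of the list with value within $\mu/(2B)$ of the optimum induces some $\pi_x$ on the backbone, and $x$ is a maximum independent set of $G$.*

*Proof.* Here $O(\cdot)$ hides factors polynomial in $L$ and $B$. We have $0\le\Psi\le2B\|b\|$. By Lemma 2,
$$\Psi(\pi_x)=\kappa_0+\sum_u\kappa_ux_u-\sum_{uv\in E}\bar J_{uv}x_ux_v,\qquad\bar J_{uv}\ge2/B.$$
The $\kappa_u$ are $O(1)$, and they are computed by evaluating $\Psi$ at the empty set and at singletons.

For the free pair of $u$, put $\varphi_t=1/B-\kappa_u$. For a fixed pair, put $\varphi_t=\pm(2B\|b\|+1)$, with the sign of the member prescribed to come first. Let $\eta_t$ be $\mu\varphi_t/(2s_t^-)$, rounded to a multiple of $\mu^2$. Then $\eta_t=O(\mu)$, and
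$$\omega(\tilde b_t^+,\tilde b_t^-)=\mu\varphi_t/2+O(\mu^2).$$
For $t<t'$ we have $\omega(b_t^\sigma,b_{t'}^{\sigma'})=s_t^\sigma s_{t'}^{\sigma'}(t'-t)\ge1$. For small $\mu$, the perturbed quantity is at least $1/2$.

Let $\tilde F(\pi)$ be the value of the perturbed backbone in the order $\pi$, and set $\mathcal M=\tilde F+\mu\Psi$. Suppose that $\pi$ is not $\pi_x$ for a maximum independent set $x$. We show that $\mathcal M$ can be increased by at least $\mu/B-O(\mu^2)$.

- If $\pi$ is not sorted by $t$, exchange two adjacent vectors that are out of order. This gains at least $1-O(\mu)$.
- If $\pi$ is sorted but violates the prescription of a fixed pair, exchange that pair. This gains at least $\mu|\varphi_t|-2\mu B\|b\|-O(\mu^2)=\mu-O(\mu^2)$.
- Otherwise $\pi=\pi_x$, and
$$\mathcal M(\pi_x)=\text{const}+\mu\Big(\frac{|x|}B-\sum_{uv\in E}\bar J_{uv}x_ux_v\Big)+O(\mu^2).$$
If $x$ contains an edge, delete one of its endpoints. If $x$ is independent, replace it by a maximum independent set. Either change gains at least $\mu/B-O(\mu^2)$.

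Now take an order of the whole list that induces $\pi$. Let $\hat z_j$ be the sum of the vectors $\hat b$ that precede $v_j$, and let $\hat z$ be the sum of all of them. The terms pairing $v_j$ with the backbone add up to $2\omega(\hat z_j,v_j)-\omega(\hat z,v_j)$. The second of these terms does not depend on the order.

By condition 2, the terms pairing two vectors $v_j$ add up to $O(\mu^2)$. By condition 1, $\hat z_j$ is within $O(\mu)$ of the corresponding $z_j\in\mathcal Z(\pi)$. The value is therefore
$$\text{const}+\tilde F(\pi)+2\sum_j\omega(z_j,v_j)+O(\mu^2).$$
The positions of the $v_j$ relative to the backbone can be chosen independently. By condition 3, the best value among orders inducing $\pi$ is $\text{const}+\mathcal M(\pi)+O(\mu^2)$. For $\mu_0$ small enough, the resulting gap $\mu/B-O(\mu^2)$ exceeds $\mu/(2B)$. ∎

### A.5 Proof of Theorem 1

*Records as vectors.* Put $\hat g=1$ for a treated record, $\hat g=-1$ for a control, and $\hat y=2y-1$. Represent the record by $(1,\hat g\hat y,\hat y,-\hat g)$. On two records, $\omega$ equals $(\hat g+\hat g')(\hat y-\hat y')$. Hence, if $\psi_i$ is the sum of the records in segment $i$,
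$$\omega(\psi_i,\psi_j)=4\,(r^T\wedge n^T-r^C\wedge n^C)_{ij}.$$
Since $|F_{r^g\wedge n^g}|\le(N^g)^2$, for every order we have
$$\Big|F_W-N^{-2}\sum_{i\prec j}\omega(\psi_i,\psi_j)\Big|\le\sum_g\big|1-(2N^g/N)^2\big|. \tag{$*$}$$
In a fair-coin trial, a record from a segment with treated and control response probabilities $p$ and $q$ has mean $(1,\,p-q,\,p+q-1,\,0)$.

*The trial.* Apply Lemma 2 to $G$. Choose a polynomially bounded integer $Q\ge4(H+1)$ with $Q\ge(|\alpha_e|+2|\delta_e|)^2$ for all $e$. Put $m=QA$, and define
$$\Theta(s,a,d,c)=(Qs,\ a,\ Qd/2,\ 2c).$$
The map $\Theta$ multiplies $\omega$ by $Q$, and $\Theta^{-1}$ does not increase $\ell_1$ norms.

We shall choose $\mu$, and then a multiple $M$ of $1/\mu$. The sample size is
$$N=MQ\sum_{t,\pm}s_t^\pm+4m\mu M.$$
There are two kinds of segments.

- There are $\mu M$ *small* segments, each with probability $4m/N$ and $p=q=1/2$.
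- For each vector $\tilde b_t^\pm=(s,a,\pm s,0)$ supplied by Lemma 3, there is one *large* segment with probability $MQs/N$. Its response probabilities satisfy $p-q=a/(Qs)$ and $p+q-1=\pm1/2$.

Since $|a/s|\le H+1$, all response probabilities lie in $[1/8,7/8]$. A large segment has $\mathbb E\psi_i=M\Theta(\tilde b_t^\pm)$.

*The law used in Lemma 3.* Let $w=\Theta^{-1}(\psi_j)$ for one small segment $j$. Its law depends on $m$, $Q$ and $N$, but not on the $\eta_t$, so the construction is not circular. It has at most $(N+1)^4$ atoms and is computable in time polynomial in $N$. Also $\mathbb E\|w\|_1\le16m$.

Fix an edge $e$. Consider the event that, for each $(\hat g,\hat y)$, segment $j$ contains exactly
$$m-\hat g\hat y\,\alpha_e+2\hat g\,\delta_e$$
records of that type. On this event $w=4(A,-\alpha_e,0,-\delta_e)$, so $J_e(\omega(\cdot,w))\ge4$ by (4).

The size of the segment is binomial, with mode $4m$ and variance at most $4m$. By Chebyshev's inequality it equals $4m$ with probability $\Omega(m^{-1/2})$. Given this size, the four counts are multinomial with equal cell probabilities. The required counts are within $\sqrt m$ of $m$, so by Stirling's formula they occur with conditional probability $\Omega(m^{-3/2})$. Both implied constants are absolute.

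Lemma 2 gives $J_e\ge0$ on all other outcomes. The hypotheses of Lemma 3 therefore hold with $B$ an absolute constant times $m^2$, whatever $\mu$ and $M$ are. Below, $O(\cdot)$ hides polynomials in $L$ that are independent of $\mu$ and $M$.

*Concentration.* Give segment $i$ the vector $\Theta^{-1}(\psi_i)/M$. For the large segments call these vectors $\hat b_t^\pm$, and for the small ones call them $v_j$. Then $\mathbb E\hat b_t^\pm=\tilde b_t^\pm$ and $\mathbb E\sum_j\|v_j\|_1\le\mu B$. Moreover, for each backbone order $\pi$,
$$\mathbb E\Big[2\sum_j\max_{z\in\mathcal Z(\pi)}\omega(z,v_j)\Big]=\mu\Psi(\pi).$$

McDiarmid's inequality [20] states that a function of $N$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(N\Delta^2))$. Apply it with $t=\mu^2/4$ to:

- each coordinate of each $\hat b_t^\pm$;
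- the sum $\sum_j\|v_j\|_1$;
- the displayed sum, for each of the $(2H)!$ backbone orders;
- the fraction $N^T/N$.

In every case $\Delta=O(1/M)$, and $N=O(M)$. Thus conditions 1–3 hold, and $|N^T/N-1/2|\le\mu^2$, except with probability at most
$$O((2H)!)\,\exp\!\big(-\mu^4M/\mathrm{poly}(L)\big).$$

*Conclusion.* On this event, (1) and $(*)$ give, uniformly over orders,
$$2\widehat U=\text{const}+\frac{QM^2}{N^2}\big(\text{value of the list}+O(\mu^2)\big).$$
Fix an inverse-polynomial $\mu\le\mu_0$ so small that the last error is at most $\mu/(8B)$. Put
$$\varepsilon_0=\frac{QM^2}{N^2}\cdot\frac{\mu}{8B}.$$
This number is inverse-polynomial in $L$ and does not depend on $M$. An order within $\varepsilon_0$ of $\max\widehat U$ has list value within $\mu/(2B)$ of the optimum. By Lemma 3, it reveals a maximum independent set.

Finally, take $M$ polynomial in $L$ and so large that $N^{-\beta}\le\varepsilon_0$ and the failure probability is at most $e^{-\sqrt N}$. Construct the trial, draw a sample and run the assumed algorithm. This yields a maximum independent set with probability at least $N^{-\beta'}-e^{-\sqrt N}$. Repeat polynomially many times, and accept only after verifying an independent set of the required size. By Lemma 1, NP = RP. ∎

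### A.6 Proofs of Theorem 2 and Corollary 1

*Easy cases.* If all treated shares agree, then $\bar n^T=\bar n^C$ and Proposition 1 applies. If $\mathcal E=\{0,1\}$, then $W$ vanishes between treated-only and control-only segments. Sort the former by decreasing response rate and the latter by increasing response rate.

*A hard integer instance.* In Lemma 3, let $w$ be uniform on the vectors $w_e=(A,-\alpha_e,A,-\delta_e)$, and take $B=\max(|E|,\max_e\|w_e\|_1)$. Fix an inverse-polynomial $\mu\le\mu_0$. The vectors $\tilde b_t^\pm$ and $\mu w_e/|E|$ satisfy conditions 1–3. Multiplying them by $|E|/\mu^2$ gives polynomially bounded integer vectors whose optimal order is NP-hard to find.

From now on, $s,a,d,c$ denote the coordinate columns of this list. Put $\bar a=a+c$, $\bar c=-2c$ and $\bar d=(s-d)/2$. The matrix of the instance is
$$W_0=a\wedge s+c\wedge d=\bar a\wedge s+\bar c\wedge\bar d.$$
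Every item has $s_i\ge1$ and is of one of two kinds. Either $\bar d_i=0$, or
$$(s_i,\bar a_i,\bar d_i,\bar c_i)=s_i(1,-t,1,0)\quad\text{for an integer }t.$$

*Part (i).* In the remaining cases, $\mathcal E$ contains some $e_1\in(0,1)$ and some $e_2\ne e_1$. Exchanging the arms negates $W$, which only reverses the optimal orders. We may therefore assume $e_2<1$. Write $e_l/(1-e_l)=k_l/k_0$ with integers $k_0,k_1>0$ and $k_2\ge0$. Let $\kappa=k_1-k_2\neq0$, and define
$$\nu^T=k_1s-\kappa\bar d,\qquad\nu^C=k_0s,\qquad y^T=-k_0\kappa\bar c,\qquad y^C=\kappa^2\bar a+k_1\kappa\bar c.$$
Expanding gives $y^T\wedge\nu^T+y^C\wedge\nu^C=k_0\kappa^2W_0$. Take the counts
$$n^g=2K\nu^g,\qquad r^T=K\nu^T+\|\nu^T\|_1^2\,y^T,\qquad r^C=K\nu^C-\|\nu^C\|_1^2\,y^C.$$
We have $\nu^T\ge0$ and $\nu^C>0$, and $y_i^T=0$ whenever $\nu_i^T=0$. A polynomially large integer $K$ therefore ensures $0\le r^g\le n^g$. The two kinds of items have treated shares $e_1$ and $e_2$. By (1), $W=k_0\kappa^2W_0/(2K)$, which proves (i).

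*Part (ii).* Split each item of the second kind into $s_i$ copies of $(1,-t,1,0)$. This does not change the optimum, because copies can be regrouped without loss. Indeed, suppose that blocks with sums $jv$ and $j'v$ appear in this order, separated by vectors with sum $z$. Moving the first block next to the second changes the value by $2j\,\omega(z,v)$. Moving the second next to the first changes it by $-2j'\omega(z,v)$. One of these changes is nonnegative.

We may thus assume $\bar d_i\in\{0,1\}$ for all $i$. Let $K=\max(1,\|\bar a\|_\infty,\|\bar c\|_\infty)$, and put
$$r^C=Ks+\bar c,\qquad r^T=r^C+s,\qquad n^T=6Ks-\bar a-K\bar d,\qquad n^C=n^T-\bar d.$$
These are valid counts, since $0\le r^C\le r^T\le3Ks\le n^C\le n^T$. Moreover,
$$r^T\wedge n^T-r^C\wedge n^C=s\wedge n^T+r^C\wedge\bar d=W_0.$$

To equalize the arms, add $\sum_i\bar d_i$ segments, each containing one control who does not respond. For such a segment $i$ and every $j$, we have $W_{ij}=r_j^C/(N^C)^2\ge0$. The added segments can thus be moved to the front without loss, and there their contribution is constant. On the other segments, $W=W_0/(N^C)^2$. This proves (ii). ∎

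*Proof of Corollary 1.* The matrix $W_0$ has rank at most four and polynomially bounded integer entries, which gives the first claim.

With processing times $p$ and weights $w$, total weighted completion time equals a constant minus $\frac12F_{w\wedge p}$. Use the counts from part (ii), before the arms are equalized. Take the scenarios $(p,w)=(n^T,r^T)$ and $(p,w)=(n^C,n^C-r^C)$. The expected cost is then a constant minus $\frac14F_{W_0}$. ∎

### A.7 Proof of Theorem 3

Let $\mathrm{OPT}=\max F_W$, and assume $\rho>0$. In this proof, $\omega$ and the $v_i$ are those of Step 1 of Algorithm 1, obtained by Gaussian elimination.

*Normalization.* For $I,I'\subseteq[k]$, list the blocks $I\setminus I'$, $I\cap I'$ and $I'\setminus I$ in this order. Put the remaining indices in one block, placed first or last with equal probability. Order each block uniformly at random. By skew-symmetry, the expected value is $\sum_{i\in I,j\in I'}W_{ij}$. Exchanging $I$ and $I'$ shows that this sum is at most $\mathrm{OPT}$ in absolute value.

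Every vertex of the zonotope is a signed sum of the $v_i$. Hence $|\omega(z,z')|\le4\,\mathrm{OPT}$ for any two vertices $z,z'$. For fixed $\rho$ there are $O(k^{\rho-1})$ vertices and they can be listed in polynomial time, so Step 2 takes polynomial time.

By Cramer's rule and the maximality of the determinant, every point of the zonotope has coordinates in $[-1,1]$ in the chosen basis. In these coordinates,
$$\sum_i\|v_i\|_1\le\rho,\qquad|\omega(z,z')|\le4\,\mathrm{OPT}\,\|z\|_1\|z'\|_1\quad\text{for all }z,z'.$$

*The linear program.* For a path $\hat z$, seek numbers $\xi_{it}\ge0$, with $i\in[k]$ and $t\in[K]$, such that
$$\sum_t\xi_{it}=1,\qquad\sum_i\xi_{it}\|v_i\|_1\le\frac\rho K,\qquad\|z_t-\hat z_t\|_\infty\le\frac1{2K}, \tag{5}$$
where $z_t=\sum_{t'\le t}\sum_i\xi_{it'}v_i$. Put
$$\mathcal A(z)=\sum_{t=1}^K\omega(z_{t-1},z_t)=\sum_{t<t'}\sum_{i,j}\xi_{it}\xi_{jt'}W_{ij}.$$

*Rounding.* Since $W_{ii}=0$, the last expression is affine in each row of $\xi$. We can therefore assign the indices to single levels, one at a time, without decreasing it. Within each level, either an arbitrary order or its reverse contributes a nonnegative amount. This gives an order of value at least $\mathcal A(z)$.

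*A good path.* The prefix sums of an optimal order trace a polygonal path of $\ell_1$ length at most $\rho$. Cut it into $K$ pieces of equal length. This defines an assignment $\xi^*$ satisfying the first two constraints of (5), with partial sums $z_t^*$.

Splitting a vector into consecutive parallel parts does not change the value of an order. Discarding the terms inside the $K$ pieces costs at most $4\,\mathrm{OPT}\cdot K(\rho/K)^2$. Hence
$$\mathcal A(z^*)\ge(1-4\rho^2/K)\,\mathrm{OPT}.$$

Round each $z_t^*$ to a nearest point of $K^{-1}\mathbb Z^\rho$. The resulting path is enumerated in Step 3, and (5) is feasible for it. Let $z$ come from any feasible solution, and put $e_t=z_t-z_t^*$. Then $e_0=e_K=0$ and $\|e_t\|_1\le\rho/K$. Bilinearity gives
$$\mathcal A(z)-\mathcal A(z^*)=\sum_{t=1}^{K-1}\omega(e_t,\ z_{t+1}-z_{t-1}^*).$$
Each second argument has $\ell_1$ norm at most $3\rho/K$. The sum is therefore at most $12\rho^2\,\mathrm{OPT}/K$ in absolute value, and
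$$\mathcal A(z)\ge(1-16\rho^2/K)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$
Step 3 enumerates $(2\rho+3)^{\rho K}=2^{O(1/\varepsilon)}$ paths. Each is processed in time polynomial in $K$ and the input size. ∎
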